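# Resource-Aware Distributed Optimization under Directional Noise: Optimal Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

*SubDisMO* trains perturbed submodels on $N$ resource-limited clients. Its main theorem states a rate of $O(1/\sqrt{QT\mathcal C^*})$, up to error floors, for $Q$ rounds, $T$ local steps and minimum covering number $\mathcal C^*$. Its noise assumption bounds only the error $\sigma_l$ in the *direction* of a stochastic gradient. We determine what this assumption permits. The original algorithm can diverge even when $\sigma_l=0$. We introduce *CalSub*, in which clients report directions and the server recovers their relative scales from the overlaps between submodels. For random masks and $\sigma_l\lesssim\sqrt{\mathcal C^*/N}$, the best squared gradient norm converges at rate $O(1/Q)$, with floors of the originally stated order and no variance bound. Lower bounds for all algorithms show that the rate, the heterogeneity floor and the range of $\sigma_l$ are optimal up to constants. For arbitrary masks the tolerable noise is much smaller: the threshold lies between $\mathcal C^*/(N+\mathcal C^*)$ and $\mathcal C^*/(N-\mathcal C^*)$.

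## 1 Introduction

Submodel training lets small devices contribute to a large model. The goal is a stationary point of

$$f(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad\theta\in\mathbb R^d,$$

when client $n$ can train only the parameters selected by a mask $m_{q,n}\in\{0,1\}^d$ in round $q$. *SubDisMO* (Anonymous) adds a sharpness-aware perturbation of radius $\delta$ to every local step. Put $B=N/\mathcal C^*$. Theorem 1 and Corollary 1 of that paper bound the squared gradient by $O(1/\sqrt{QT\mathcal C^*})$ plus heterogeneity and pruning floors proportional to $B$. The rate is described there as asymptotically optimal.

These statements assume bounded variance only for the *normalized* stochastic gradient, which raises two difficulties. *1) For algorithm design,* the length of a stochastic gradient cannot be trusted. Normalization removes it, but a client can normalize only its own piece of the gradient, so the relative sizes of the pieces are lost. *2) For the analysis,* a small error in the full direction can reverse the direction seen by a client. It is not clear how much noise any algorithm can tolerate.

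We address both under the four assumptions of *SubDisMO*. Our contributions are as follows.

- We give an algorithm, *CalSub*, that assembles the reported directions by a semidefinite program. When every pair of parameters is trained together by some clients, as with random masks, it converges at rate $O(1/Q)$ (Theorem 1).
- For arbitrary masks, we prove that averaging normalized reports converges whenever $\sigma_l\le1/(B+1)$ (Theorem 2).
- We prove lower bounds for all randomized algorithms. They show that both noise restrictions and both heterogeneity floors are necessary, and that $1/Q$ cannot be improved by any number of local steps (Theorems 3 and 4).

The table summarizes the results up to constants. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\beta$ collects the heterogeneity, pruning and perturbation errors.

| Masks | Noise level | Squared stationarity error | No algorithm converges if |
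|---|---|---|---|
| Random, or all pairs of blocks | $\sigma_l\lesssim B^{-1/2}$ | $L\Delta/Q+B\beta^2$ | $\sigma_l\gtrsim B^{-1/2}$ |
| Arbitrary | $\sigma_l\lesssim B^{-1}$ | $BL\Delta/Q+B^2\beta^2$ | $\sigma_l\ge1/(B-1)$, for disjoint blocks |

In summary, the covering number alone does not determine convergence. Two mask families with the same $N$, $\mathcal C^*$ and submodel size can tolerate noise of different orders.

## 2 Related work

Zhou et al. (2023) introduced minimum coverage into the analysis of submodel training, and Wang et al. (2023) give a related guarantee. Ma et al. (2026) refine coverage to groups of clients. Deng et al. (2025) analyze random and rolling masks. Singh et al. (2025) also study masking only the backward pass. These nonconvex guarantees assume bounded gradient variance and decay as $Q^{-1/2}$, the best exponent under that assumption (Arjevani et al., 2023). Shulgin & Richtárik (2023) study the bias of disjoint submodels with exact gradients. The normalized noise assumption comes from *FedSAM* (Qu et al., 2022). We know of no earlier upper or lower bound for submodel training that is valid under this noise assumption alone.

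Normalized steps and their descent inequality are standard (Hazan et al., 2015; Cutkosky & Mehta, 2020), and block normalization appears in Yu et al. (2017). Closest in spirit, Safaryan & Richtárik (2021) analyze sign descent without a variance bound. They assume that each sign is correct with probability above one half, whereas here a client's whole report can be wrong with probability one. Our calibration step resembles semidefinite recovery of locations from pairwise directions (Özyeşil et al., 2015). Our lower bounds use the rare-event device of Bahadur & Savage (1956), and one of them adapts the gated chains of Carmon et al. (2020).

## 3 Methodology

Write $\nu(x)=x/\|x\|$, with $\nu(0)=0$, and let $G_n(x,\xi)$ be the stochastic gradient of client $n$. Let $N_q^i$ be the set of clients that hold parameter $i$ in round $q$. The trained set $\mathcal K_q=\{i:N_q^i\ne\emptyset\}$ is assumed nonempty. Masks are chosen at the start of a round and may depend on the entire past.

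**Algorithm 1: *CalSub*.** In each round $q=1,\dots,Q$:

1. Client $n$ takes $m=m_{q,n}$ and sets $x_1=\theta_q\odot m$.
2. For $t=1,\dots,T$, it draws fresh independent samples $\xi',\xi$ and computes
$$\tilde x_t=x_t+\delta\,\nu\big(m\odot G_n(x_t,\xi')\big),\quad v_{n,t}=\nu\big(m\odot G_n(\tilde x_t,\xi)\big),\quad x_{t+1}=x_t-\eta_lv_{n,t}.$$
3. It uploads $\bar v_n=\frac1T\sum_tv_{n,t}$.
4. The server forms a direction $w_q$, supported on $\mathcal K_q$, by one of the two rules below. It sets $\theta_{q+1}=\theta_q-\eta_gw_q$.

**Calibration rule.** Work in $\mathbb R^{\mathcal K_q}$. The projection $R_n=\operatorname{diag}(m_{q,n})-\nu(\bar v_n)\nu(\bar v_n)^\top$ measures how far a candidate, restricted to client $n$, is from the reported line. The server solves the semidefinite program

$$\min_{W\succeq0,\ \operatorname{tr}W=1}\rho(W),\qquad\rho(W)=\max_{i\in\mathcal K_q}\sum_{n\in N_q^i}\operatorname{tr}(R_nW),\tag{1}$$

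and takes a unit top eigenvector $w_q$ of the solution. To choose its sign, the server fixes any $i_0\in\mathcal K_q$ and lets $y_i$ be the mean of $\operatorname{sign}(\bar v_n^i)$ over $n\in N_q^i\cap N_q^{i_0}$. It orients $w_q$ so that $\sum_iw_q^i|w_q^i|y_i\ge0$.

**Averaging rule.** The server sets $w_q^i=B^{-1/2}|N_q^i|^{-1}\sum_{n\in N_q^i}\bar v_n^i$. This is the usual parameter-wise average, applied to normalized reports.

We also consider a *frozen* variant, which starts from $x_1=\theta_q$ and masks only the gradients. All upper bounds below hold for it with $l=0$.

## 4 Theoretical Analysis

Let $f(\theta_1)-\inf f\le\Delta$. We use the four assumptions of *SubDisMO*.

**Assumption 1** (Smoothness). Every $\nabla f_n$ is $L$-Lipschitz.

**Assumption 2** (Heterogeneity). $\|\nabla f_n(x)-\nabla f(x)\|\le\sigma_g$ for all $n$ and $x$.

**Assumption 3** (Directional noise). $\mathbb EG_n(x,\xi)=\nabla f_n(x)$, and $\mathbb E\|\nu(G_n(x,\xi))-\nu(\nabla f_n(x))\|^2\le\sigma_l^2$.

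**Assumption 4** (Pruning error). $\|\theta_q-\theta_q\odot m_{q,n}\|\le l\|\theta_q\|$.

The upper bounds use Assumption 2 only at the iterates and do not use unbiasedness.

**Remark 1** (A new algorithm is needed). Take $N=T=d=1$, $\delta=0$, a full mask, $\theta_1=1$ and sample loss $\xi\theta^2/2$. Let $\xi=\epsilon$ with probability $1/(1+\epsilon)$, and $\xi=1/\epsilon$ otherwise. Then $\mathbb E\xi=1$, and Assumptions 1–4 hold with $\sigma_l=\sigma_g=l=0$.

With effective step $\eta>0$, *SubDisMO* gives $\mathbb E|f'(\theta_{q+1})|=(\mathbb E|1-\eta\xi|)^q$. The base tends to $1+\eta$ as $\epsilon\to0$, so the expected gradient diverges for small $\epsilon$. The bound stated for *SubDisMO* tends to zero on this instance, so it is false as written. Its proof bounds the unnormalized variance by $L^2\delta^2\sigma_l^2$, which the assumptions do not imply.

### 4.1 Convergence analysis of CalSub

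**Definition 1** (Covering numbers). Over all rounds $q$ and all $i,j\in\mathcal K_q$, put

$$\mathcal C^*=\min|N_q^i|,\qquad\mathcal C^+=\max|N_q^i|,\qquad\mathcal C^{**}=\min|N_q^i\cap N_q^j|,\qquad\kappa=\mathcal C^+/\mathcal C^{**}.$$

We call $\mathcal C^{**}$ the *pair covering number*. Let $D\le d$ bound the number of distinct sets $N_q^i$ in a round. For random masks, these quantities denote deterministic bounds valid in every round.

Let $g_q$ be $\nabla f(\theta_q)$ with the entries outside $\mathcal K_q$ set to zero, and define

$$\beta_q=\sigma_g+L\big(l\|\theta_q\|+\delta+\eta_lT\big)+\sigma_l\|\nabla f(\theta_q)-g_q\|,\qquad\bar\beta=\frac1Q\sum_{q=1}^Q\mathbb E\beta_q.$$

The last term of $\beta_q$ vanishes when every parameter is trained. Within a round, write $u_n=m_{q,n}\odot u$ for a vector $u$.

**Lemma 1** (Accuracy of the reports). *Let $\sigma_l\le1$, $g_q\ne0$, $u=\nu(g_q)$ and $e_{n,t}=\min_{\lambda\ge0}\|\lambda v_{n,t}-u_n\|$. Then $e_{n,t}\le1$. Conditionally on everything drawn before the sample $\xi$ defining $v_{n,t}$,*

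$$\mathbb Ee_{n,t}^2\le\varepsilon^2,\qquad\varepsilon:=\sigma_l+2\beta_q/\|g_q\|.$$

**Lemma 2** (Recovery of the global direction). *Suppose $\mathcal C^{**}\ge1$. For a unit vector $u$ supported on $\mathcal K_q$, put*

$$Z=\max_{i}\sum_{n\in N_q^i}\big\|\,\|u_n\|\bar v_n-u_n\big\|^2.$$

*If $Z\le\mathcal C^{**}/50$, the calibration rule gives $\langle w_q,u\rangle\ge1-4Z/\mathcal C^{**}$.*

**Theorem 1** (Overlapping masks). *Let Assumptions 1–4 hold, and suppose*

$$\sigma_l\le\frac1{60\sqrt\kappa},\qquad T\mathcal C^{**}\ge360\ln(5D).$$

*With the calibration rule and $\eta_g=\sqrt{2\Delta/(LQ)}$, for every $Q\ge1$,*

$$\frac1Q\sum_{q=1}^Q\mathbb E\|g_q\|\le\sqrt{\frac{8L\Delta}Q}+360\sqrt\kappa\,\bar\beta.\tag{2}$$

*If every parameter is trained in every round and $Q\ge16$, then also*

$$\mathbb E\Big(\frac1Q\sum_{q=1}^Q\|\nabla f(\theta_q)\|\Big)^2=O\Big(\frac{L\Delta}Q+\frac\kappa Q\sum_{q=1}^Q\mathbb E\beta_q^2\Big).\tag{3}$$

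All constants hidden in our bounds are universal.

**Corollary 1** (Random masks). *Split the model into $D$ groups, and let client $n$ receive each group independently with probability $p_n$. Put $\mu_r=\sum_np_n^r$, and assume $\mu_2\ge\max\{16,720/T\}\ln(5D)$. Redraw the masks until $\mathcal C^{**}\ge\mu_2/2$ and $\mathcal C^+\le2\mu_1$; each draw succeeds with probability at least $0.9$.*

*Then $\kappa\le8B$. If $\sigma_l\le1/(170\sqrt B)$ and $\delta+\eta_lT\le\eta_g/\sqrt B$, the algorithm of Theorem 1 satisfies, for $Q\ge16$,*

$$\mathbb E\min_{q\le Q}\|\nabla f(\theta_q)\|^2=O\Big(\frac{L\Delta}Q+\frac N{\mathcal C^*}\sigma_g^2+\frac N{\mathcal C^*}\,\frac{L^2l^2}Q\sum_{q=1}^Q\mathbb E\|\theta_q\|^2\Big).$$

**Remark 2** (Comparison with *SubDisMO*). The two floors have the order stated in Theorem 1 of *SubDisMO*, and both analyses take $\delta$ of order $Q^{-1/2}$. The step sizes in its Corollary 1 satisfy its own conditions only if $Q\ge48^2L^2T\mathcal C^*$. Throughout that range, $L\Delta/Q\le\Delta/(48\sqrt{QT\mathcal C^*})$, and the gain grows as $\sqrt Q$. Our criterion is the average gradient norm or the best squared norm, which is weaker than the average squared norm used there.

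**Theorem 2** (Arbitrary masks). *Let Assumptions 1–4 hold, and suppose $\gamma:=1-B(\sigma_l+\sigma_l^2)>0$. This holds whenever $\sigma_l\le1/(B+1)$. With the averaging rule and $\eta_g=\sqrt{2\Delta/(LQ)}$,*

$$\frac1Q\sum_{q=1}^Q\mathbb E\|g_q\|\le\frac1\gamma\Big(\sqrt{\frac{2BL\Delta}Q}+8B\bar\beta\Big).$$

The proofs are in Appendix C.

### 4.2 Lower bounds

Fix masks $m_1,\dots,m_N$, used in every round. We allow any randomized algorithm of the following form. In each of $Q$ rounds, client $n$ makes $T$ adaptive calls at arbitrary points $x$ and observes $m_n\odot G_n(x,\xi)$ for fresh samples $\xi$. All observations are pooled between rounds, and the algorithm finally outputs $\hat\theta$. Pruned submodels only restrict the query points, so they are covered.

Let $\mathfrak M$ be the infimum over algorithms of the supremum of $\mathbb E\|\nabla f(\hat\theta)\|$ over instances satisfying Assumptions 1–3 and $f(0)-\inf f\le\Delta$. As usual in oracle complexity, $G_n$ may be any measurable map satisfying Assumption 3, and the dimension is unrestricted. The latter means that an instance may replace every parameter by the same number of parameters held by the same clients. This changes none of the quantities in Definition 1.

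The output $\hat\theta=0$ shows that $\mathfrak M^2\le2L\Delta$. Below, $c>0$ is universal.

**Theorem 3** (Every mask family). *Suppose each client holds at most a fraction $p\le1/2$ of the parameters. For all $Q$, $T$ and $\sigma_l>0$,*

$$\mathfrak M^2\ge c\min\Big\{L\Delta,\ \frac{L\Delta}Q+\frac{\sigma_g^2}p\Big\}.$$

*If $\sigma_l^2\ge p$, then $\mathfrak M^2\ge cL\Delta$, even when $\sigma_g=0$.*

**Theorem 4** (Disjoint masks). *Let $d=B\ge2$. Suppose each client holds one parameter and each parameter has $\mathcal C^*$ clients. For all $Q$ and $T$, the following hold already for convex losses.*

*(a) If $\sigma_l\ge1/(B-1)$, then $\mathfrak M^2\ge cL\Delta/B^2$. If $\sigma_l\ge2/B$, then $\mathfrak M^2\ge cL\Delta$. Both hold with $\sigma_g=0$.*

*(b) For every $\sigma_l>0$, $\mathfrak M^2\ge c\min\{L\Delta,B^2\sigma_g^2\}$.*

The proofs are in Appendix D. By Theorems 2 and 4, the worst-case noise threshold lies in $[1/(B+1),1/(B-1)]$ for every integer $B\ge2$.

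**Corollary 2** (Minimax rate). *Split the model into $k\ge4$ equal blocks and assign one client to each pair of blocks. Let $T\ge360\ln(5k)$. Then*

$$\mathfrak M^2\asymp\begin{cases}\min\{L\Delta,\ L\Delta/Q+B\sigma_g^2\},&0<\sigma_l\le1/(85\sqrt B),\\ L\Delta,&\sigma_l\ge1/\sqrt B.\end{cases}$$

**Remark 3** (Impact of overlap). For even $k$, the same clients could instead hold $k/2$ disjoint blocks. This preserves $N$, $\mathcal C^*=k-1$ and the submodel size. Yet the tolerable noise falls from order $B^{-1/2}$ to order $B^{-1}$, and the squared heterogeneity floor rises from $B\sigma_g^2$ to $B^2\sigma_g^2$. By Theorem 3, no fixed family with this submodel size beats the pair design by more than a constant factor.

## 5 Conclusion

Under directional noise, submodel training has a threshold. Below it, the squared stationarity error decays as $1/Q$, up to floors, without any variance bound. Above it, no algorithm converges uniformly. The threshold is asymptotic to $\mathcal C^*/N$ for disjoint submodels. Pairwise overlap, combined with calibration at the server, raises it to the optimal order $\sqrt{\mathcal C^*/N}$.

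## References

Anonymous. Generalized resource-aware distributed minimax optimization. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

R. Bahadur and L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 1956.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

Y. Deng, F. Qiao, and M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.

E. Hazan, K. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.

C. Ma, S. Oh, J. Park, and S.-L. Kim. Breaking the capacity bottleneck in model-heterogeneous federated learning via gradual model restoration. *ICML*, 2026. arXiv:2512.05372.

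O. Özyeşil, A. Singer, and R. Basri. Stable camera motion estimation using convex programming. *SIAM Journal on Imaging Sciences*, 2015.

Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.

V. Singh, Z. Khalid, P. Cagnasso, E. Oyallon, and E. Belilovsky. Model parallelism with subnetwork data parallelism. arXiv:2507.09029, 2025.

Y. Wang, X. Zhang, M. Li, T. Lan, H. Chen, H. Xiong, X. Cheng, and D. Yu. Theoretical convergence guaranteed resource-adaptive federated learning with mixed heterogeneity. *KDD*, 2023.

A. W. Yu, L. Huang, Q. Lin, R. Salakhutdinov, and J. Carbonell. Block-normalized gradient method: An empirical study for training deep neural network. Preprint, 2017.

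H. Zhou, T. Lan, G. Venkataramani, and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. *NeurIPS*, 2023.

# Appendix

Appendix A fixes notation and Appendix B collects elementary lemmas. Appendices C and D prove the upper and lower bounds. Appendix E discusses limitations.

## A Notations

| Notation | Meaning |
|---|---|
| $x^i$, $x_+$, $x_-$ | coordinate $i$, positive part and negative part of $x$ |
| $\mathbf 1$, $\mathbf e_i$ | all-ones vector and $i$-th basis vector |
| $x\wedge y$ | the vector $(x^iy^j-x^jy^i)_{i<j}$ |
| $\mathbb E_q$ | expectation given the past and the masks of round $q$ |
| $\lVert X\rVert_{L^2}$ | $(\mathbb EX^2)^{1/2}$ |

We use Lagrange's identity $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$, and the inequality $\|\nu(x)-\nu(y)\|\le2\|x-y\|/\|y\|$ for $y\ne0$.

## B Preliminary Lemmas

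**Lemma 3** (Normalized descent). *If $\|w_q\|\le1$ and $\eta_g=\sqrt{2\Delta/(LQ)}$, then $\sum_q\langle g_q,w_q\rangle\le QL\eta_g=Q\sqrt{2L\Delta/Q}$ on every sample path.*

*Proof.* Since $w_q$ is supported on $\mathcal K_q$, smoothness gives $f(\theta_{q+1})\le f(\theta_q)-\eta_g\langle g_q,w_q\rangle+L\eta_g^2/2$. Sum over $q$ and divide by $\eta_g$. ∎

**Lemma 4** (One report). *Let $a=\|x\|\le1$, $\|v\|\in\{0,1\}$ and $e=\min_{\lambda\ge0}\|\lambda v-x\|$. Then $\|av-x\|\le2e$. Moreover, for $0\preceq H\preceq I$,*

$$\langle Hx,v\rangle\ge\langle Hx,x\rangle-e-e^2.$$

*Proof.* If $v=0$, then $e=a$. Otherwise the minimizing $\lambda$ satisfies $|\lambda-a|\le e$. The first claim follows in both cases.

For the second, put $A=\langle Hx,x\rangle\in[0,a^2]$. If $a\le e$, then $\langle Hx,v\rangle\ge-e\ge A-e-e^2$. If $a>e$, the angle $\phi$ between $v$ and $x$ is acute and $a\sin\phi=e$. Decomposing $v$ along $x$ gives

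$$\langle Hx,v\rangle\ge(A/a)\cos\phi-a\sin\phi\ge A\cos^2\phi-e\ge A-e^2-e.\qquad∎$$

**Lemma 5** (Restoring unbiasedness). *Consider a random instance whose oracles $\tilde G_n$ have finite means and root-mean-square directional error at most $\tilde\sigma<\sigma_l$, but may be biased. If every algorithm has expected error at least $r$ on it, then $\mathfrak M\ge r/2$.*

*Proof.* Return $\tilde G_n$ with probability $1-\epsilon$. Otherwise return $\big(\nabla f_n-(1-\epsilon)\mathbb E\tilde G_n\big)/\epsilon$. This oracle is unbiased, and its mean-square directional error is at most $\tilde\sigma^2+4\epsilon$. Choose $\epsilon$ so that this is at most $\sigma_l^2$ and $NQT\epsilon\le1/2$. With probability at least $1/2$, independently of the instance and all other randomness, every call returns $\tilde G_n$. ∎

We will also rescale instances. If $F$ is $C_0$-smooth with $F(0)-\inf F\le\Delta_0$, then

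$$f(\theta)=\frac{C_0r^2}L\,F\Big(\frac{L\theta}{C_0r}\Big)\tag{4}$$

is $L$-smooth. Its gradients are those of $F$ multiplied by $r$, and its initial gap is at most $C_0r^2\Delta_0/L$.

## C Convergence Analysis

**Proof of Lemma 1.** Taking $\lambda=0$ gives $e_{n,t}\le1$. Let $h=\nabla f_n(\tilde x_t)$ and $\beta^0=\sigma_g+L(l\|\theta_q\|+\delta+\eta_lT)$. Each local step has length at most $\eta_l$. Assumptions 1, 2 and 4 therefore give $\|h-\nabla f(\theta_q)\|\le\beta^0$.

The vector $m_{q,n}\odot\|h\|\,\nu(G_n(\tilde x_t,\xi))$ is a nonnegative multiple of $v_{n,t}$. Hence

$$\|g_q\|\,e_{n,t}\le\|h\|\,\big\|\nu(G_n(\tilde x_t,\xi))-\nu(h)\big\|+\beta^0.$$

The sample $\xi$ is fresh. By Assumption 3, the conditional $L^2$ norm of the right side is at most

$$\sigma_l\big(\|g_q\|+\|\nabla f(\theta_q)-g_q\|+\beta^0\big)+\beta^0\le\sigma_l\|g_q\|+2\beta_q.\qquad∎$$

**Proof of Lemma 2.** Put $X_n=\|\,\|u_n\|\bar v_n-u_n\|^2$. Since $u^\top R_nu$ is the squared distance from $u_n$ to the span of $\bar v_n$, it is at most $X_n$. The solution $W$ of (1) therefore satisfies

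$$\rho(W)\le\rho(uu^\top)\le Z.$$

*To bound $u^\top Wu$.* Let $w$ be a unit vector. Split $u_n$ and $w_n$ into components parallel and orthogonal to $\bar v_n$. Then $u_n\wedge w_n=u_n^\perp\wedge w_n+u_n^\parallel\wedge w_n^\perp$, so

$$\|u_n\wedge w_n\|^2\le2\|w_n\|^2\,u^\top R_nu+2\|u_n\|^2\,w^\top R_nw.$$

Every pair of coordinates lies in at least $\mathcal C^{**}$ masks. Thus

$$\mathcal C^{**}\big(1-\langle u,w\rangle^2\big)=\mathcal C^{**}\|u\wedge w\|^2\le\sum_n\|u_n\wedge w_n\|^2.$$

Combine the two inequalities, and average over the eigenvectors $w$ of $W$ with the eigenvalues as weights:

$$\mathcal C^{**}(1-u^\top Wu)\le2\sum_iW_{ii}\sum_{n\in N_q^i}u^\top R_nu+2\sum_i(u^i)^2\sum_{n\in N_q^i}\operatorname{tr}(R_nW)\le4Z.$$

Hence $u^\top Wu\ge1-4Z/\mathcal C^{**}\ge0.92$.

*To bound the top eigenvector.* Let $w$ be a unit top eigenvector with $s=\langle u,w\rangle\ge0$. Its eigenvalue satisfies $\lambda_1\ge0.92$, and all other eigenvalues are at most $1-\lambda_1$. Therefore

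$$u^\top Wu\le\lambda_1s^2+(1-\lambda_1)(1-s^2)=\tfrac12+(2\lambda_1-1)\big(s^2-\tfrac12\big).$$

This forces $s^2>1/2$, and then $s\ge s^2\ge u^\top Wu$. In particular, $\|w-u\|\le0.4$.

*To identify the sign.* If client $n$ holds $i$ and $\operatorname{sign}\bar v_n^i\ne\operatorname{sign}u^i$, then coordinate $i$ contributes at least $(u^i)^2$ to $X_n$. Each $y_i$ averages at least $\mathcal C^{**}$ signs, so

$$\sum_iu^i|u^i|y_i\ge1-\frac2{\mathcal C^{**}}\sum_{n\in N_q^{i_0}}X_n\ge0.96.$$

By Cauchy–Schwarz,

$$\sum_i\big|w^i|w^i|-u^i|u^i|\big|\le\sum_i|w^i-u^i|\,(|w^i|+|u^i|)\le0.8.$$

Since $|y_i|\le1$, we get $\sum_iw^i|w^i|y_i>0$. The server therefore selects $w_q=w$. ∎

**Proof of Theorem 1.** Fix a round and first suppose $\|g_q\|>120\sqrt\kappa\,\beta_q$. Then Lemma 1 holds with $\varepsilon^2\le1/(900\kappa)$. For $u=\nu(g_q)$, Lemma 4 and convexity give $X_n\le\frac4T\sum_te_{n,t}^2$.

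Since $\exp(s)\le1+2s$ on $[0,1]$, successive conditioning gives, for each $i$,

$$\mathbb E_q\exp\Big(\sum_{n\in N_q^i}\sum_te_{n,t}^2\Big)\le\exp(2T\mathcal C^+\varepsilon^2)\le\exp(T\mathcal C^{**}/450).$$

Apply Markov's inequality and a union bound over the at most $D$ distinct sets $N_q^i$:

$$\mathbb P_q\big(Z>\mathcal C^{**}/50\big)\le D\exp\Big(\frac{T\mathcal C^{**}}{450}-\frac{T\mathcal C^{**}}{200}\Big)=D\exp\Big(-\frac{T\mathcal C^{**}}{360}\Big)\le\frac15.$$

Lemma 2 now gives $\mathbb E_q\langle u,w_q\rangle\ge0.8\cdot0.92-0.2>1/2$.

If instead $\|g_q\|\le120\sqrt\kappa\,\beta_q$, use $\langle g_q,w_q\rangle\ge-\|g_q\|$. In both cases,

$$\mathbb E_q\langle g_q,w_q\rangle\ge\tfrac12\|g_q\|-180\sqrt\kappa\,\beta_q.\tag{5}$$

Taking expectations in Lemma 3 proves (2).

*To prove (3).* Define

$$S=\sum_q\|g_q\|,\qquad Y=QL\eta_g+180\sqrt\kappa\sum_q\beta_q,\qquad M=\sum_q\big(\mathbb E_q\langle g_q,w_q\rangle-\langle g_q,w_q\rangle\big).$$

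These variables are bounded, because $\|\theta_q-\theta_1\|\le Q\eta_g$. By (5) and Lemma 3, $S/2\le Y+M$.

Now $g_q=\nabla f(\theta_q)$ changes by at most $L\eta_g$ per round, so $\max_q\|g_q\|\le S/Q+Y$. Orthogonality of martingale increments gives

$$\mathbb EM^2\le\mathbb E\sum_q\|g_q\|^2\le\|S\|_{L^2}^2/Q+\|S\|_{L^2}\|Y\|_{L^2}.$$

For $Q\ge16$, it follows that

$$\tfrac14\|S\|_{L^2}\le\|Y\|_{L^2}+\sqrt{\|S\|_{L^2}\|Y\|_{L^2}}.$$

Thus $\|S\|_{L^2}\le24\|Y\|_{L^2}$. Divide by $Q$, square, and apply Jensen's inequality to the average of the $\beta_q$. ∎

**Proof of Corollary 1.** Each group is covered $\mu_1$ times in expectation, and each pair at least $\mu_2$ times. By the multiplicative Chernoff bounds, a draw fails with probability at most

$$D^2e^{-\mu_2/8}+De^{-\mu_1/3}\le2/25.$$

For accepted masks, $\mu_2\ge\mu_1^2/N$ and $\mathcal C^*\le2\mu_1$ give

$$\kappa\le4\mu_1/\mu_2\le4N/\mu_1\le8B.$$

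Both hypotheses of Theorem 1 follow. Finally, $\kappa L^2(\delta+\eta_lT)^2\le16L\Delta/Q$, so (3) gives the claim. ∎

**Proof of Theorem 2.** Jensen's inequality gives $B\|w_q\|^2\le\sum_n\|\bar v_n\|^2/\mathcal C^*\le B$. Hence $\|w_q\|\le1$. Also, $\gamma>0$ implies $\sigma_l<1$.

Suppose $g_q\ne0$ and let $u=\nu(g_q)$. On $\mathcal K_q$, take $H=\operatorname{diag}(\mathcal C^*/|N_q^i|)$, so that $\sum_n\langle Hu_n,u_n\rangle=\mathcal C^*$. Lemmas 4 and 1 give

$$\sqrt B\,\mathbb E_q\langle u,w_q\rangle=\frac1{\mathcal C^*}\sum_n\mathbb E_q\langle Hu_n,\bar v_n\rangle\ge1-B(\varepsilon+\varepsilon^2).$$

Write $\varepsilon=\sigma_l+r$ with $r=2\beta_q/\|g_q\|$. If $r\le1$, the right side is at least $\gamma-4Br$. If $r>1$, the left side is at least $-\sqrt B\ge\gamma-4Br$. Therefore

$$\sqrt B\,\mathbb E_q\langle g_q,w_q\rangle\ge\gamma\|g_q\|-8B\beta_q.$$

This also holds when $g_q=0$. Lemma 3 completes the proof. ∎

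## D Lower Bounds

**Proof of Theorem 3.** We use three instances. The first proves the noise threshold. The other two together prove the displayed bound.

*The noise threshold.* Draw $z$ uniformly from $[-z_0,z_0]$, where $z_0=\sqrt{2\Delta/L}$. Give every client the loss

$$f(x)=\tfrac L2\big(\langle\mathbf 1,x\rangle/\sqrt d-z\big)^2.$$

Let $s$ be the sign of the expression in parentheses. If $s=0$, the oracle returns zero. Otherwise it draws a fair sign $\zeta$ and returns

$$\tilde G_n=\begin{cases}s\mathbf 1,&\zeta=s,\\ \zeta m_n+\Lambda s(\mathbf 1-m_n),&\zeta=-s.\end{cases}$$

As $\Lambda\to\infty$, the mean-square directional error tends to at most $1-\sqrt{1-p}<p$. Fix $\Lambda$ large enough that it is below $p$ for every client.

Whenever $s\ne0$, the client sees only $\zeta m_n$. A run fed these answers is independent of $z$ and almost surely never queries a point with $s=0$. It therefore agrees almost surely with the true run. Its expected error is at least $Lz_0/2$, and Lemma 5 applies.

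*The heterogeneity floor.* Let $dr^2=\min\{2L\Delta,\sigma_g^2/(2p)\}$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\max\{-r,\min\{r,Lt\}\}$. Draw $z=\pm r/L$ uniformly and set

$$f_n(x)=\sum_i(1-m_n^i)\,\phi(x^i-z),$$

with exact gradients. The initial gap is at most $dr^2/(2L)\le\Delta$. With $\bar m=\frac1N\sum_nm_n$,

$$\|\nabla f_n-\nabla f\|^2\le r^2\|m_n-\bar m\|^2\le2pdr^2\le\sigma_g^2.$$

Every observation is zero, so $\hat\theta$ is independent of $z$. For each $i$, at least one value of $z$ gives $|\phi'(\hat\theta^i-z)|=r$. Hence

$$\mathbb E\|\nabla f(\hat\theta)\|\ge d^{-1/2}\sum_i(1-\bar m^i)\,r/2\ge r\sqrt d/4.$$

*The rate.* Put $K=Q+1$. Enlarge the model and divide its coordinates into $K$ links of $M$ coordinates each, so that every client holds at most half of each link. We may take $M$ to be any multiple of the original dimension.

Draw independent fair signs $z_i$. Let $\psi$ be the odd function with $\psi'(s)=\min\{1,(2-|s|)_+\}$, so $|\psi|\le3/2$. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. With $a_0=1$, give every client the loss $F$ defined by

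$$a_k(x)=\frac1M\sum_{i\in\text{link }k}z_i\psi(\sqrt Mx^i),\qquad F(x)=\frac12\|x\|^2-\sum_{k=1}^K\Gamma(a_{k-1})(2+a_k).$$

The functions $a_k$ depend on disjoint variables. Each is bounded by $3/2$, $1$-Lipschitz and $1$-smooth. As a function of $(a_k)$, the sum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Thus $F$ is $C_0$-smooth for a universal $C_0$. Its initial gap is at most $4K$.

For $i$ in link $k$,

$$\partial_iF=x^i-\Lambda_kz_i\psi'(\sqrt Mx^i)/\sqrt M,\qquad\Lambda_k=\Gamma(a_{k-1})+\Gamma'(a_k)(2+a_{k+1}),\tag{6}$$

where the second summand of $\Lambda_k$ is absent for $k=K$. The $\Lambda_k$ are nonnegative and universally bounded.

Suppose $a_K(x)\le0.8$, and let $k$ be the first index with $a_k<0.9$. Then $\Lambda_k\ge1$. With $s_i=z_i\sqrt Mx^i$, every $i$ in link $k$ satisfies

$$\sqrt M\,|\partial_iF|\ge(\psi'(s_i)-s_i)_+\ge\tfrac45\big(1-\psi(s_i)\big).$$

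The last inequality is immediate on each of $s_i\ge1$, $|s_i|\le1$ and $s_i\le-1$. Averaging over the link gives $\|\nabla F(x)\|\ge\frac45(1-a_k)\ge0.08$.

At points with $a_K\le0.8$, let the oracle return (6) with each $\Lambda_k$ rounded down to a multiple of $\varrho=\sigma_l/(50\sqrt K)$. Elsewhere let it be exact. The directional error is at most $2\varrho\sqrt K/0.08=\sigma_l/2$.

Treat the output as a query in round $K$. We claim that, with probability at least $1/2$, every query in every round $q$ satisfies

$$a_k\le0.8\quad\text{for all }k\ge q.\tag{7}$$

Fix a list containing one rounded coefficient vector for each call, with $\Lambda_k=0$ for $k>q$ at calls of round $q$. Simulate the algorithm by answering with (6) and these fixed coefficients. The number of possible lists is bounded independently of $M$.

Condition on the algorithm's own randomness. In a simulation, a query by client $n$ in round $q$ depends only on the signs of earlier links and on the signs that this client holds in link $q$. In any link $k\ge q$, those signs contribute at most $3/4$ to $a_k$. By Hoeffding's inequality, the remaining signs contribute more than $1/20$ with probability at most $e^{-M/1800}$.

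Take a union bound over lists, queries and links. For large $M$, with probability at least $1/2$, (7) holds in every simulation. On this event it also holds in the true run, by induction over the calls. Indeed, (7) forces $\Lambda_k=0$ for $k>q$, so the true run up to its next query agrees with one of the simulations.

The output therefore has expected gradient norm at least $0.04$. Rescale by (4) with $r^2=L\Delta/(4C_0K)$ and apply Lemma 5. This gives $\mathfrak M^2\ge cL\Delta/Q$. ∎

**Proof of Theorem 4.** Fix an integer $k$ with $B/2\le k\le B-1$, and put $s=1/k$. Then $s\sqrt{B-1}\le1$. Draw $j$ uniformly from $\{1,\dots,B\}$ and define

$$b_j=\mathbf e_j-s(\mathbf 1-\mathbf e_j),\qquad F_j(x)=\ln\big(1+e^{\langle b_j,x\rangle}\big)+\tfrac12\|x_+\|^2.$$

This function is convex and $2$-smooth, with initial gap below $1$. Its gradient is $g=ab_j+x_+$, where $a=(1+e^{-\langle b_j,x\rangle})^{-1}\in(0,1)$. In particular,

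$$g^j\ge a>0,\qquad g^i\ge-sa\ge-sg^j\ \text{ for all }i,\qquad\|x_+\|\le2\|g\|.\tag{8}$$

The last bound follows from $0\le x_+\le g+as(\mathbf 1-\mathbf e_j)$ and $a\le\|g\|$.

*An uninformed output has a large gradient.* Fix $x$. At most $k$ indices satisfy $(k+1)x_-^j>\|x_-\|_1$. For every other $j$, we have $\langle b_j,x_-\rangle\le0$, and hence $\langle b_j,x\rangle\ge-\|x_+\|$. If $\|x_+\|\le1/2$, this gives $\|g\|\ge a\ge1/4$. Otherwise (8) gives $\|g\|\ge1/4$. Thus any output independent of $j$ satisfies

$$\mathbb E\|\nabla F_j(\hat\theta)\|\ge(1-k/B)/4.\tag{9}$$

*To prove (a).* Give every client the loss $F_j$. For a client holding parameter $i$, obtain $\tilde g$ from $g$ by replacing $g^i$ with $\max\{g^i,\epsilon\|g\|\}$. The oracle returns $\tilde g/\tilde g^i$.

By (8), replacing $g^i$ with $\max\{g^i,0\}$ turns $g$ by an angle of at most $\arctan s$ and leaves its norm at least $\|g\|/\sqrt2$. The directional error is therefore at most $\arctan s+3\epsilon$. This is below $s$ for small $\epsilon>0$.

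Every client always observes the number $1$, so (9) applies. Rescale by (4) with $r^2=L\Delta/2$ and use Lemma 5. The choice $k=B-1$ proves the first claim. The choice $k=\lceil B/2\rceil$ proves the second, since then $s\le2/B$ and $1-k/B\ge1/3$.

*To prove (b).* Take $k=\lceil B/2\rceil$. Give the clients holding parameter $i$ the loss

$$F_{j,i}(x)=F_j(x)+4s\langle\mathbf e_i-\mathbf 1/B,\ x\rangle.$$

These losses average to $F_j$, and their heterogeneity is at most $4s\le8/B$. By (8), $\partial_iF_{j,i}\ge-sa+2s>0$ everywhere.

The oracle $\nabla F_{j,i}/\partial_iF_{j,i}$ has no directional error, and again shows only the number $1$. Rescale with $r=\min\{\sqrt{L\Delta/2},\,B\sigma_g/8\}$. Then (9) and Lemma 5 complete the proof. ∎

**Proof of Corollary 2.** The pair design has $\mathcal C^*=\mathcal C^+=k-1$, $\mathcal C^{**}=1$, $D=k$ and $B=k/2$. Hence $p=1/B$ and $\kappa\le2B$. Theorem 3 gives both lower bounds. For the upper bound in the first case, run the frozen variant with $\delta=\eta_l=0$, which needs only $T$ calls per round. Output a uniformly random iterate and apply (2). The bound $\mathfrak M^2\le2L\Delta$ supplies the rest. ∎

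## E Additional Discussion

**Limitations.**

- The results concern directional noise. Bounded variance does not imply a small $\sigma_l$, so they do not improve the $Q^{-1/2}$ rate in the bounded-variance model.
- We do not prove a $1/Q$ bound for the average of the squared gradient norms.
- The pruning term still depends on the iterates. We do not claim that this term, or the factor $B$ in the vanishing term of Theorem 2, is optimal.
- The lower bounds use fixed masks and general stochastic oracles, which need not be gradients of smooth sample losses.
- Calibration requires one semidefinite program per round. We have not evaluated it experimentally.
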